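# A Short Proof of the Equivalence of Projection and Maximal-Term Sketches

Claude

*Autonomous unpublished manuscript*

**ABSTRACT. The number of distinct items in a data stream can be estimated from maxima of hashed values, or from weighted sums of them. Clifford and Cosma showed that, when both sketches are built from the same positive α-stable hash values, the difference of their pivotal quantities tends to zero in probability as α → 0. We give a proof that consists of Markov's inequality and the calculation of two expectations. It needs no limit theorem for stable laws, and it gives the stronger conclusion of convergence in mean. A variant yields an error bound that is uniform in the cardinality.**

*Key words:* cardinality, data sketching, Laplace transform, Markov's inequality, stable distribution.

## 1 Introduction

When a data stream is too large to store, the number of distinct items in it must be inferred from a small random summary, or *sketch*. Two constructions are well established. Both attach pseudo-random values to the items. The *maximal-term* sketch retains the largest value seen, and the *projection* sketch retains a weighted sum. Clifford & Cosma (2012, Theorem 1) proved that the two lead to asymptotically the same inference when the values are positive stable variables whose index $\alpha$ tends to zero.

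Their proof rests on a quoted limit theorem: if $X$ is positive $\alpha$-stable, then $X^{-\alpha}$ converges in distribution to a unit exponential variable. From this they obtain uniform convergence of distribution functions. A tightness argument keeps the maximum away from zero, so that logarithms can be taken. The sum is then bounded on both sides by multiples of the maximum, and tightness is used again to pass from a ratio to a difference.

This article replaces these steps by one observation. Up to a small error, Markov's inequality shows that one pivot is *always* at least as large as the other. Two ordered random variables are close whenever their means are close, and here both means can be written down. The limit theorem for $X^{-\alpha}$ becomes a consequence of the argument.

Section 2 fixes the model and reviews earlier work. Sections 3 and 4 introduce the two sketches and compute one expectation for each. Section 5 proves the equivalence and then gives a supplementary error bound. We end with a summary in Section 6.

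## 2 Definitions and history

A *cash register* stream is a sequence of pairs $(i_t,d_t)$, $t=1,\dots,T$, where $i_t$ is a data type and $d_t$ is a positive integer. Write $\mathcal I_T$ for the set of types that occur, and $c=|\mathcal I_T|\ge 1$ for the *cardinality*. The total quantity of type $i\in\mathcal I_T$ is $a_i=\sum_{t:\,i_t=i}d_t\ge 1$.

For $0<\alpha<1$, let $X>0$ be the stable variable with Laplace transform

$$
\mathrm E\,e^{-\lambda X}=e^{-\lambda^\alpha},\qquad \lambda\ge 0, \tag{1}
$$

and let $F_\alpha$ be its distribution function, which is continuous (Feller, 1971). Nothing else about $X$ enters the proof of the theorem. As in Clifford & Cosma (2012), the hash functions $h_1,\dots,h_m$ are idealised: the values $h_j(i)$, for $i\in\mathcal I_T$ and $j=1,\dots,m$, are independent copies of $X$. Unless stated otherwise, the stream and $m$ are fixed as $\alpha\to0$.

### 2.1 Probabilistic counting

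Counting by hashing goes back to Flajolet & Martin (1985). Cohen (1997) and Giroire (2009) estimate the cardinality from extreme order statistics, while Cormode *et al.* (2003) use stable projections with small index. Li (2009) builds a harmonic mean estimator for positive stable projections on the classical moment formula that we rederive in Proposition 2. Pettie & Wang (2024) construct both linear and minimum-based sketches from Lévy processes, and obtain identities in distribution between sketches. The result considered here compares two sketches computed from the *same* hash values, and we know of no earlier proof of it besides the original one.

Darling (1952) studies the domination of a heavy-tailed sum by its largest term. The small-index limit of stable laws is given by Cressie (1975); see also Zolotarev (1986). Simon (2014) proves sharp stochastic orderings between $X^{-\alpha}$ and the exponential law, one of which appears in Section 5.1.

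Our tools are standard, and the contribution lies in combining them. The exponential form of Markov's inequality is the method of Chernoff (1952). Deducing convergence in mean from a one-sided bound and convergence of expectations is the idea behind the lemma of Scheffé (1947). From the original proof we keep only the fact that a sum of positive terms is at least its largest term.

## 3 Order statistics

The maximal-term sketch stores $M_j=\max_{i\in\mathcal I_T}h_j(i)^\alpha$, for $j=1,\dots,m$. Let $F$ be the distribution function of $X^\alpha$, so that $F(x^\alpha)=F_\alpha(x)$, and put

$$
Y_j=-\log F(M_j)=-\log\max_{i\in\mathcal I_T}F_\alpha\big(h_j(i)\big). \tag{2}
$$

The estimator of $c$ is $\hat c_m=m/\sum_j Y_j$, and its pivot is $cm/\hat c_m$.

**Proposition 1.** *The variable $Y_j$ is exponential with mean $1/c$.*

*Proof.* The $c$ variables $F_\alpha(h_j(i))$ are independent and uniform on $(0,1)$, so $\mathrm P(Y_j>t)=(e^{-t})^c$ for $t\ge0$. ∎

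## 4 Random projections

The projection sketch stores $V_j=\sum_{i\in\mathcal I_T}a_ih_j(i)$, for $j=1,\dots,m$. Put

$$
W_j=V_j^{-\alpha},\qquad s=\sum_{i\in\mathcal I_T}a_i^\alpha .
$$

The estimator of $c$ is $\hat c_p=m/\sum_jW_j$, and its approximate pivot is $cm/\hat c_p$.

**Proposition 2.** *The mean of $W_j$ is $1/\{s\,\Gamma(1+\alpha)\}$, which tends to $1/c$ as $\alpha\to0$.*

*Proof.* By (1) and independence, $\mathrm E\,e^{-\lambda V_j}=e^{-s\lambda^\alpha}$. The gamma integral and Tonelli's theorem give

$$
\Gamma(1+\alpha)\,\mathrm E\,V_j^{-\alpha}
=\mathrm E\int_0^\infty \alpha\lambda^{\alpha-1}e^{-\lambda V_j}\,d\lambda
=\int_0^\infty \alpha\lambda^{\alpha-1}e^{-s\lambda^\alpha}\,d\lambda=\frac1s .
$$

As $\alpha\to0$, we have $s\to c$ and $\Gamma(1+\alpha)\to1$. ∎

## 5 Comparison of projection and maximal-term sketches

The following is Theorem 1 of Clifford & Cosma (2012), with convergence in mean added to the conclusion.

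**Theorem 1.** *As $\alpha\to0$, we have $V_j^{-\alpha}+\log F(M_j)\to0$ for every $j$, and*

$$
c\left(\frac m{\hat c_p}-\frac m{\hat c_m}\right)=c\sum_{j=1}^m\big\{V_j^{-\alpha}+\log F(M_j)\big\}\longrightarrow0 .
$$

*Both limits hold in mean, and hence in probability.*

*Proof.* For $x>0$, Markov's inequality and (1) give

$$
F_\alpha(x)=\mathrm P\big(e^{-\alpha X/x}\ge e^{-\alpha}\big)\le\exp\big(\alpha-\alpha^\alpha x^{-\alpha}\big). \tag{3}
$$

Every $h_j(i)$ is at most $V_j$, so $Y_j\ge-\log F_\alpha(V_j)$ by (2). Hence, by (3),

$$
R_j=Y_j-\alpha^\alpha W_j+\alpha\ \ge\ 0 .
$$

Since $\alpha^\alpha\to1$, Propositions 1 and 2 show that $\mathrm E R_j\to 1/c-1/c=0$. Now $W_j-Y_j=\alpha+(1-\alpha^\alpha)W_j-R_j$, so

$$
\mathrm E\,|W_j-Y_j|\le\alpha+(1-\alpha^\alpha)\,\mathrm EW_j+\mathrm ER_j\longrightarrow0 .
$$

This is the first limit, and summing over $j$ gives the second. ∎

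**Remark 1.** The quantities need not be integers. For arbitrary real $a_i>0$, let $b=\min(1,\min_i a_i)$. Then $h_j(i)\le V_j/b$, and the proof holds with $(b\alpha)^\alpha$ in place of $\alpha^\alpha$ from the definition of $R_j$ onwards.

**Remark 2.** By Proposition 1, the pivot $cm/\hat c_m$ is exactly $\mathrm{Gamma}(m,1)$. Theorem 1 therefore shows that $cm/\hat c_p$ has this limiting distribution, which is the limit in Proposition 6 of Clifford & Cosma (2012). For $m=1$ and a single item of quantity one, it is the exponential limit of $X^{-\alpha}$ from which their proof starts.

### 5.1 Error bounds

The proof of Theorem 1 is complete, and does not depend on this subsection. Since $c$ is large in applications, it is also useful to have an error bound that is uniform in $c$. The same argument supplies one if (3) is replaced by

$$
F_\alpha(x)\le\exp\{-x^{-\alpha}/\Gamma(1-\alpha)\},\qquad x>0. \tag{4}
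$$

This inequality is contained in Theorem C of Simon (2014). We include a derivation from the classical Poisson representation of $X$.

**Proposition 3.** *For every cash register stream, every $m$ and every $\alpha\in(0,1)$,*

$$
\mathrm E\left|\frac c{\hat c_m}-\frac c{\Gamma(1-\alpha)\,\hat c_p}\right|=1-\frac cs\cdot\frac{\sin\pi\alpha}{\pi\alpha}. \tag{5}
$$

*Consequently, as $\alpha\to0$, uniformly in the stream and in $m$,*

$$
\mathrm E\left|\frac c{\hat c_m}-\frac c{\hat c_p}\right|=1-\frac cs+O(\alpha). \tag{6}
$$

*Proof.* Take a Poisson process on $(0,\infty)$ whose mean measure satisfies $\nu(x,\infty)=x^{-\alpha}/\Gamma(1-\alpha)$, and let $S$ be the sum of its points. Campbell's formula (Kingman, 1993, Section 3.2) is the first equality in

$$
-\log \mathrm E\,e^{-\lambda S}=\int_0^\infty(1-e^{-\lambda x})\,\nu(dx)=\int_0^\infty\lambda e^{-\lambda x}\,\nu(x,\infty)\,dx=\lambda^\alpha ,\qquad\lambda>0 .
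$$

Thus $S$ has distribution function $F_\alpha$. If $S\le x$, then no point exceeds $x$, and the latter event has probability $e^{-\nu(x,\infty)}$. This proves (4).

It follows that $Y_j\ge-\log F_\alpha(V_j)\ge W_j/\Gamma(1-\alpha)$, so the difference in (5) is non-negative. Its mean is given by Propositions 1 and 2, together with $\Gamma(1+\alpha)\Gamma(1-\alpha)=\pi\alpha/\sin\pi\alpha$.

Deleting the factor $\Gamma(1-\alpha)$ changes the left side of (5) by at most

$$
\left|1-\frac1{\Gamma(1-\alpha)}\right|\frac{c}{s\,\Gamma(1+\alpha)} .
$$

Since $c\le s$, this is $O(\alpha)$ uniformly, and the right side of (5) is $1-c/s+O(\alpha^2)$ uniformly. This gives (6). ∎

If the stream is allowed to vary with $\alpha$, the left side of (6) therefore tends to zero if and only if $s/c\to1$. Let $\bar a=c^{-1}\sum_ia_i$ be the average quantity per type. Jensen's inequality gives $s/c\le\bar a^{\alpha}$, so

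$$
0\le 1-c/s\le1-\bar a^{-\alpha}\le\alpha\log\bar a .
$$

It is thus sufficient that $\alpha\log\bar a\to0$, however quickly $c$ grows.

## 6 Conclusion

The equivalence of the two sketches reduces to a comparison of means. The Laplace transform of the stable law gives both an approximate ordering of the pivots and the mean of the projection pivot, while the mean of the maximal-term pivot does not depend on the continuous hashing distribution. These facts prove the theorem of Clifford and Cosma in full, with convergence in mean. With (4) in place of Markov's inequality, they also show that the error is controlled by the index $\alpha$ and the average quantity per type, whatever the number of types.

## References

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23**, 493–507.

Clifford, P. & Cosma, I. A. (2012). A statistical analysis of probabilistic counting algorithms. *Scand. J. Statist.* **39**, 1–14. arXiv:0801.3552.

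Cohen, E. (1997). Size-estimation framework with applications to transitive closure and reachability. *J. Comput. System Sci.* **55**, 441–453.

Cormode, G., Datar, M., Indyk, P. & Muthukrishnan, S. (2003). Comparing data streams using Hamming norms (how to zero in). *IEEE Trans. Knowl. Data Eng.* **15**, 529–540.

Cressie, N. (1975). A note on the behaviour of the stable distributions for small index α. *Z. Wahrsch. Verw. Gebiete* **33**, 61–64.

Darling, D. A. (1952). The influence of the maximum term in the addition of independent random variables. *Trans. Amer. Math. Soc.* **73**, 95–107.

Feller, W. (1971). *An introduction to probability theory and its applications*, vol. 2, 2nd edn. Wiley, New York.

Flajolet, P. & Martin, G. N. (1985). Probabilistic counting algorithms for data base applications. *J. Comput. System Sci.* **31**, 182–209.

Giroire, F. (2009). Order statistics and estimating cardinalities of massive data sets. *Discrete Appl. Math.* **157**, 406–427.

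Kingman, J. F. C. (1993). *Poisson processes*. Oxford University Press, Oxford.

Li, P. (2009). Compressed counting. In *Proceedings of the 20th ACM-SIAM Symposium on Discrete Algorithms (SODA)*. arXiv:0802.2305.

Pettie, S. & Wang, D. (2024). A unified construction of streaming sketches via the Lévy–Khintchine representation theorem. arXiv:2410.17426.

Scheffé, H. (1947). A useful convergence theorem for probability distributions. *Ann. Math. Statist.* **18**, 434–438.

Simon, T. (2014). Comparing Fréchet and positive stable laws. *Electron. J. Probab.* **19**, no. 16, 1–25.

Zolotarev, V. M. (1986). *One-dimensional stable distributions*. American Mathematical Society, Providence, RI.
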